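# Separating rate from time: Minimax-optimal chronograms for deep lineage trees with a variable cut rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that turn CRISPR/Cas9 lineage tracing data into time-resolved trees, or *chronograms*, typically assume that every cell is edited at the same rate. When the rate varies between lineages, each edge reveals only a product of rate and time, however many sites are recorded. We show that the branching of a deep tree can separate the two, and we determine how accurately.

We study binary trees of duration 1 with at most $h$ edges per lineage, rates bounded above and below, and conditionally independent sister subtrees. The rate may shift arbitrarily on an edge with probability at most $p$, and such edges take expected time $O(p)$ per lineage. Elsewhere, heritable changes have mean at most $\mu/h$ in size and sub-Gaussian scale $\eta$, and non-heritable noise has scale $\nu$. For $1/h\le p\le1/4$ and $\nu\le\min\{\eta,1/h\}$, we prove that the minimax expected error of the node times along a lineage has order

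$$\min\Big\{1,\ \mu+p+ph\eta\sqrt{\log(1/p)}+\nu\sqrt h\Big\}.$$

In particular, when shifts are the only variation and $p\to0$, dating is consistent even if their number per lineage diverges and their directions are adversarial. For edges of length $O(1/h)$ we also find the minimax order of the largest error in the whole tree. The optimal estimator takes linear time once mutational branch lengths are known. It can be computed from $O(\epsilon^{-2}\log(nh))$ jointly observed sites per pair of the $n$ cells, if internal edges have length at least $\epsilon$ for some $\epsilon\le1/h$ and missingness is independent of the edits.

## 1 Introduction

A chronogram tells us when the lineages of a cell population separated. Prillo, Ravoor, Yosef and Song [1] made chronograms accessible at scale with ConvexML, which dates a given topology by solving a convex program. They note that branch lengths and the cut rate are confounded, and resolve this by taking one rate for the whole tree and fixing the duration of the experiment. Cas9 activity, however, is a property of a cell. It can be inherited, and it can change with the cell's state. Each edge then has its own unknown rate, and a single normalization no longer suffices.

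The same difficulty is central to molecular dating. *Relaxed clocks* model the rate as independent across edges [4], as a diffusion [5], or as a process with occasional shifts [6, 7]. Britton [10] showed that under rate variation, longer sequences do not give consistent dates on a fixed tree. Many loci with independently varying rates do help [11], but the target sites of a cell share one supply of Cas9 and so act as a single locus. For large trees, RelTime [8, 9] is a fast and widely used method, supported by an algebraic derivation and by simulations.

Large-tree theory exists for neighboring problems. These include topology reconstruction from lineage tracing data [2, 3] and the estimation of trait parameters or root states on a tree whose times are known [12, 13]. We know of no corresponding consistency theorem or minimax rate for relaxed-clock dating from one locus.

This paper supplies both, without a parametric model for the rate or for the growth of the population. We decompose rate variation into drift, rare shifts, heritable fluctuations and non-heritable noise, and find what each costs. Drift is confounded with time in full. The other components can be large in aggregate and still have a vanishing effect. Shifts and fluctuations also interact: together they can conceal a drift that neither could conceal alone.

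The main idea is to treat dating as ancestral state reconstruction. The relevant state is the total exposure to Cas9 that a lineage would reach if its current rate stayed fixed. This state is observed at the leaves, and its ancestral values give the ratios of consecutive node ages. We reconstruct it by a clipped average, which combines recursive majority on trees [15] with Huber's approach to contamination [16]. Without clipping, our procedure reduces to the arithmetic-mean recursion underlying RelTime [9]. We show that this recursion is inconsistent under biased shifts.

## 2 Methods

### 2.1 A Statistical Model for a Variable Cut Rate

**Trees:** The root $o$ is at time 0 and has one child. Every other internal node has two children, and the $n$ leaves are at time 1. We write $u$ for the parent of $v$, and $|v|$ for the number of edges above $v$, its *generation*. Table 1 lists the quantities attached to a node. The topology together with the exposures $s_v$ is the *phylogram*.

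| Symbol | Meaning |
|---|---|
| $t_v$, $\tau_v=1-t_v$ | Time and age of $v$ |
| $s_v$ | Exposure: the cut rate integrated from $o$ to $v$ |
| $l_v=t_v-t_u>0$, $d_v=s_v-s_u$ | Duration and exposure of the edge into $v$ |
| $a_v$ | Activity: the heritable part of the cut rate at $v$ |
| $m_v\in\{0,1\}$ | Unobserved indicator that the edge into $v$ is *shifted* |

Table 1: Notation.

**Rate process:** The tree and its rates are generated together, from the root down. The history $H_v$ records these quantities on the path to $v$, the left/right turns of that path, and any hidden variables such as cell type. Each $H_v$ is drawn from an arbitrary unknown kernel given $H_u$, using fresh randomness. Sister subtrees are therefore independent given the history of their parent. A fixed tree is a special case.

Define the non-heritable and heritable changes on an unshifted edge by

$$\alpha_v=(1-m_v)(d_v-a_ul_v),\qquad \beta_v=(1-m_v)(a_v-a_u)\tau_v,$$

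and put $\beta^\circ_v=\beta_v-\mathbb E[\beta_v\mid H_u]$. A variable $X$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\lambda X}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Such a variable has mean zero.

**Definition 1.** Fix $\kappa\ge4$. The class $\mathcal M(h,p,\mu,\eta,\nu)$ consists of the processes satisfying the following conditions.

- **(M1)** Every root-to-leaf path has at most $h$ edges. All $a_v$ and $d_v/l_v$ lie in $[1/\kappa,\kappa]$.
- **(M2)** $\mathbb P(m_v=1\mid H_u)\le p$ and $\mathbb E[l_vm_v\mid H_u]\le p\,(\mathbb E[l_v\mid H_u]+1/h)$.
- **(M3)** $|\mathbb E[\beta_v\mid H_u]|\le\mu/h$. Given $H_u$, the variable $\beta_v^\circ$ is $\eta$-sub-Gaussian and $\alpha_v$ is $\nu$-sub-Gaussian.

On a shifted edge the rate is restricted only by (M1). The second part of (M2) bounds by $2p$ the expected time that a lineage spends on shifted edges. On a fixed tree it follows from the first part.

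Unless stated otherwise, we assume

$$h\ge32,\qquad 1/h\le p\le1/4,\qquad \nu\le\eta,$$

and write $L=\log(1/p)$. The constants $C,c>0$, and those in $O(\cdot)$, depend only on $\kappa$ and may change between occurrences.

**Character matrix:** Given the tree and its rates, sites evolve independently. Each starts uncut and is cut irreversibly at the local rate. Indel labels will not be used, so their distribution is arbitrary. As in [1], we treat the missing data mask as independent of the site histories, here conditionally on the tree and its rates. Its entries may be arbitrarily correlated. For finite data we assume:

- **(D)** For some $\epsilon\le1/h$, every edge not ending in a leaf has length at least $\epsilon$. Every pair of cells is jointly observed at $C_0\epsilon^{-2}\log(nh)$ or more sites, for a sufficiently large $C_0=C_0(\kappa)$.

**Loss:** A left/right word $w$ specifies a root-to-leaf *lineage*. Let $\operatorname{err}(w)$ be the maximum of $|\hat t_v-t_v|$ over that lineage. We set it to 1 if the topology is not recovered. The two risks are

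$$\mathcal R_{\rm lin}=\max_w\mathbb E\operatorname{err}(w),\qquad \mathcal R_{\rm all}=\mathbb E\max_w\operatorname{err}(w).$$

On a fixed tree, $\mathcal R_{\rm lin}$ bounds the expected mean absolute error of the node times, the first benchmark of [1].

### 2.2 Dating by Ancestral Reconstruction

Define the *projection* of a node as $y_v=s_v+a_v\tau_v$. At a leaf it equals the exposure. On an unshifted edge,

$$y_v-y_u=\alpha_v+\beta_v. \tag{1}$$

If the rate equals $a_v$ throughout the edge into $v$, then $\tau_v/\tau_u=(y_v-s_v)/(y_v-s_u)$. This suggests three steps.

**Step 1, the phylogram:** Among sites observed in cells $i$ and $j$, let $f_{ij}$ be the fraction uncut in both, allowing $i=j$. Put $\hat s_{ij}=\log\big(f_{ij}/(f_{ii}f_{jj})\big)$. Starting from singletons, repeatedly merge the two clusters that contain the cross-cluster pair with the largest $\hat s_{ij}$.

Set $\hat s_o=0$. For every other node, set $\hat s_v=\hat s_{ij}$ for some pair whose most recent common ancestor is $v$. If a leaf's value is below its parent's, raise it to the parent's value.

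**Step 2, the projections:** Starting from $\hat y_v=\hat s_v$ at the leaves, reconstruct $\hat y_v$ at the internal nodes by one of the two rules below.

**Step 3, the times:** Set $\hat\tau_o=1$, set $\hat\tau_v=0$ at the leaves, and otherwise set

$$\hat\tau_v=\varphi_v\hat\tau_u,\qquad \varphi_v=\frac{\hat y_v-\hat s_v}{\hat y_v-\hat s_u}.$$

The output is $\hat t_v=1-\hat\tau_v$.

The error $e_v=\hat\tau_v-\tau_v$ obeys an exact recursion. For every $a>0$,

$$e_v=\varphi_v\Big(e_u+l_v-\frac{\hat s_v-\hat s_u}{a}\Big)+(1-\varphi_v)\Big(\frac{\hat y_v-\hat s_v}{a}-\tau_v\Big). \tag{2}$$

Indeed, the terms containing $a$ cancel, and what remains is $\varphi_v\hat\tau_u-\tau_v$.

**Reconstruction by parsimony:** When shifts are the only variation, $y$ changes only on shifted edges, and maximum parsimony applies. Use the intervals of Farris [14]. At a leaf, $I_v=[s_v,s_v]$. At a branching node, the endpoints of $I_v$ are the middle two of the four endpoints of its children's intervals. This case admits explicit constants for trees of any size.

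**Proposition 1 (Local clocks).** Let $\mu=\eta=\nu=0$, let $h$ be arbitrary, and let $0\le p\le1/30$. Suppose the edge rates $d_v/l_v$ differ by a factor of at most $K$. Given the exact phylogram, choose any $\hat y_v\in I_v$ and apply Step 3. Then

$$\mathcal R_{\rm lin}\le10(K-1)p.$$

*Proof.* Let $J_v$ count the endpoints of $I_v$ strictly above $y_v$. We show by induction that, given $H_v$,

$$\mathbb P(J_v\ge1)\le4p,\qquad \mathbb P(J_v=2)\le p/2.$$

At a leaf, $J_v=0$. At a branching node, allowing for a shift, each child supplies at least one endpoint above $y_v$ with probability at most $5p$, and two with probability at most $3p/2$. The two events in the claim need at least two and at least three such endpoints in total. By independence, their probabilities are at most $3p+25p^2\le4p$ and $15p^2\le p/2$.

The same argument applies below $y_v$, so $\mathbb P(I_v\ne\{y_v\}\mid H_v)\le8p$.

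Now take $a=(\hat y_v-s_v)/\tau_v$ in (2). This lies in the range of the edge rates, because $I_v$ lies in the range of the leaf exposures below $v$. Hence $|e_v|\le|e_u|+|l_v-d_v/a|$. The last term is at most $(K-1)l_v$, and it vanishes if the edge is unshifted and $I_v=\{y_v\}$. The remaining edges of a lineage have expected total length at most $2p+8p$. □

### 2.3 Clipped Averaging

In general we must average out fluctuations while resisting shifts. For $z\in\mathbb R^8$, let $\bar z$ be the mean and $z_{(1)}\le\dots\le z_{(8)}$ the ordered entries. For a radius $\rho\ge0$, define

$$A(z)=\text{the point of }\,[z_{(2)}-\rho,\ z_{(7)}+\rho]\,\text{ nearest to }\bar z.$$

Regard each leaf as having two copies of itself as children, and so on indefinitely. Every non-root node $v$ then has eight descendants $v_1,\dots,v_8$ three generations below it. Our rule for Step 2 is

$$\hat y_v=A(\hat y_{v_1},\dots,\hat y_{v_8}).$$

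The map $A$ is odd, is nondecreasing in each entry, and commutes with translations. It is therefore 1-Lipschitz in the maximum norm. Its value always lies in $[z_{(1)},z_{(8)}]$.

We call Steps 1–3 with this rule the *clipped estimator*. Step 1 takes polynomial time, and Steps 2 and 3 take $O(n)$ arithmetic operations.

## 3 Results

### 3.1 The Minimax Error

**Theorem 1 (Upper bound).** Consider any process in $\mathcal M(h,p,\mu,\eta,\nu)$ and any radius $\rho\ge20\eta\sqrt L$. Given either the exact phylogram or a character matrix satisfying (D), the clipped estimator has

$$\mathcal R_{\rm lin}\le C\big(\mu+p+ph\rho+\nu\sqrt h\big).$$

If every edge has length at most $\kappa/h$, then also

$$\mathcal R_{\rm all}\le C\big(\mu+1/L+ph\rho+\nu h\big).$$

*Proof.* See Appendix A. The main step shows that clipping adds a bias of only $O(p\rho)$ per generation, while the variance stays bounded. □

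**Theorem 2 (Lower bound).** Suppose also that $\nu\le1/h$. Every estimator, even one given the exact phylogram, satisfies

$$\sup\mathcal R_{\rm lin}\ge c\min\big\{1,\ \mu+p+ph\eta\sqrt L+\nu\sqrt h\big\},$$

$$\sup\mathcal R_{\rm all}\ge c\min\big\{1,\ \mu+1/L+ph\eta\sqrt L+\nu h\big\}.$$

The suprema are over processes in $\mathcal M(h,p,\mu,\eta,\nu)$ with a complete binary topology and edge lengths in $[1/(3h),2/h]$.

*Proof.* See Appendix B. For each term we construct two processes with identical phylograms and different times. □

With $\rho=20\eta\sqrt L$, the two theorems match in every term, since errors never exceed 1. In particular, once (D) holds, additional sites improve the minimax error by at most a constant factor.

### 3.2 Consequences for Relaxed Clocks

**Standard forms of rate variation:** Table 2 applies Theorem 1 to a fixed tree with edges of length at most $\kappa/h$ and rates in $[1/\kappa,\kappa]$. Here $\Lambda=ph$ bounds the expected number of shifts per lineage. In the last row, shift locations are independent of the martingale's driving noise.

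| Rate variation | Parameters, with $\mu=0$ | Bound on $\mathcal R_{\rm lin}$ |
|---|---|---|
| Independent edge rates with a common mean | $p=1/h$, $\eta=\nu=O(1/h)$ | $O(h^{-1/2})$ |
| Continuous martingale with volatility at most 1 | $p=1/h$, $\eta=O(h^{-1/2})$, $\nu=O(h^{-3/2})$ | $O(\sqrt{(\log h)/h})$ |
| Arbitrary shifts | $p=\Lambda/h$, $\eta=\nu=0$ | $O(\Lambda/h)$ |
| Martingale and shifts | $p=\Lambda/h$, $\eta=O(h^{-1/2})$, $\nu=O(h^{-3/2})$ | $O(\Lambda\sqrt{\log(h/\Lambda)/h})$ |

Table 2: Guarantees for the clipped estimator.

**How many shifts can be tolerated:** Let $h\to\infty$. For the class with $\mu=\eta=\nu=0$, the minimax value of $\mathcal R_{\rm lin}$ tends to zero exactly when $\Lambda=o(h)$. For $\eta\asymp h^{-1/2}$ and $\nu\le1/h$, it tends to zero exactly when $\mu\to0$ and $\Lambda=o(\sqrt{h/\log h})$.

**Hidden cell types, death and sampling:** Changes in the cut rate may coincide with changes in fitness. Consider a binary branching process with an arbitrary space of hidden types. A cell's type fixes its cut rate in $[1/\kappa,\kappa]$. Its type and birth time determine the law of its lifetime and of whether it divides or dies. Cells alive at time 1 are sampled independently. Assume that:

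- no cell divides before age $1/h$, and every mean lifetime is at most $\kappa/h$;
- given the mother, the daughters' types are independent and identically distributed, and each differs from hers with probability at most $\pi$;
- whatever its type and birth time, a cell is sampled or leaves a sampled descendant with probability at least $\theta>0$.

**Corollary 1.** Condition on a nonempty sample, and consider the chronogram induced by the sampled cells. Given its exact phylogram, or data satisfying (D) with $\epsilon=1/h$, the clipped estimator with $\rho=0$ has

$$\mathcal R_{\rm lin}\le C(\pi\theta^{-4}+1/h).$$

*Proof.* See Appendix C. □

The estimator here uses no information about types, growth rates, death rates or sampling.

### 3.3 Comparison with Plain Averaging

**Proposition 2.** There is a process in $\mathcal M(h,1/h,0,0,0)$ for which the unclipped estimator ($\rho=\infty$), given the exact phylogram, has $\mathcal R_{\rm lin}\ge c$. The clipped estimator with $\rho=0$ has $\mathcal R_{\rm lin}\le C/h$ on the same process.

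*Proof.* Take the complete tree with edges of length $1/h$. The rate starts at 1. At the top of each edge it becomes permanently 2 with probability $1/h$.

With probability at least $1/2$, a given lineage does not switch in its first $\lfloor h/2\rfloor$ edges. Condition on this event. At the corresponding nodes, $\hat y_v-s_v=\tau_v+b_v$, where $b_v\in[0,1]$ is the average time spent at rate 2 below $v$. The second half of every lineage is unconditioned, so $\mathbb Eb_v\ge c$.

At generation $\lfloor h/2\rfloor$,

$$\log\frac{\hat\tau}{\tau}=\sum_v\Big[\log\Big(1+\frac1{h\tau_v}\Big)-\log\Big(1+\frac1{h(\tau_v+b_v)}\Big)\Big]\ge\frac1{6h}\sum_vb_v.$$

Since $\hat\tau-\tau\ge\tau\log(\hat\tau/\tau)$ and $\tau\ge1/2$, the first claim follows. The second is Theorem 1. □

## 4 Discussion

Rate and time are confounded on each edge, but the many descendants of a node carry information about the rate they inherited. Our results measure that information. In the classes studied here, rare shifts of any direction and small centered fluctuations leave a deep tree datable. Gradual drift does not. Measurements of Cas9 activity at intermediate times would therefore be most useful for calibrating gradual trends.

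The results have several limits.

- Apart from Proposition 1, they determine orders of magnitude, and the constants in our proofs are large. We have not tested the estimators empirically.
- With $h\asymp\log n$ and $\epsilon\asymp1/h$, condition (D) asks for order $\log^3n$ sites, well beyond the few dozen in the default simulations of [1].
- Sparse sampling lengthens edges and so increases $p$.
- When rates affect the shape of the tree, a lineage specified in advance differs from the lineage of a uniformly sampled cell. The latter is covered by $\mathcal R_{\rm all}$, under its edge length assumption.
- The lower bounds concern the full classes. A known parametric clock may permit smaller errors.

A natural next question is whether similar guarantees hold when there are too few sites to resolve the topology.

# Appendix

## A Proof of the Upper Bound

Errors are at most 1, so we may assume that $p$ is below a small absolute constant $p_0$. An *internal edge* is one that does not end in a leaf.

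### A.1 Estimating the Phylogram

Call an estimated phylogram *$\gamma$-accurate* if:

- its topology is correct, $\hat s_o=0$, and $\hat s$ is nondecreasing along lineages;
- $|\hat s_v-s_v|\le\gamma$ at every node;
- $\gamma\le1/h$, and $\gamma\le l_v/(4\kappa)$ on every internal edge.

The exact phylogram is 0-accurate.

**Lemma 1.** Under (D), Step 1 is $\gamma$-accurate with $\gamma=\epsilon/(4\kappa)$, except with probability at most $1/h$.

*Proof.* Condition on the tree, the rates and the mask. Let $i\wedge j$ be the most recent common ancestor of $i$ and $j$. Then

$$\mathbb Ef_{ij}=\exp(-s_i-s_j+s_{i\wedge j})\ge e^{-2\kappa}.$$

For large $C_0$, Hoeffding's inequality and a union bound give $|f_{ij}/\mathbb Ef_{ij}-1|\le\gamma/6$ for all $i,j$, with probability at least $1-1/h$. On this event, $|\hat s_{ij}-s_{i\wedge j}|\le\gamma$.

Suppose the current clusters are clades. If two of them are not siblings, then two other candidates for merging are siblings whose parent lies strictly below the common ancestor of the first two. That parent's exposure is larger by at least $\epsilon/\kappa>2\gamma$, so the first pair is not merged. By induction the topology is correct.

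Finally, $\hat s$ increases on internal edges, and raising a leaf's value to its parent's keeps it within $\gamma$ of the truth. □

### A.2 Estimating the Projections

Work on the tree extended by copies of its leaves. The added edges are unshifted and have $l=d=\alpha=\beta=0$. Let $y_v^*$ be the result of clipped averaging from the exact leaf exposures. For a $\gamma$-accurate input, the Lipschitz property gives $|\hat y_v-y^*_v|\le\gamma$.

**Lemma 2.** There is an absolute constant $K_1\ge1$ such that, with $B_0=(2+K_1ph)\rho+3\mu$, every non-root node satisfies

$$\mathbb P\big(|y^*_v-y_v|>B_0\mid H_v\big)\le Cp.$$

*Proof.* When treating a node $v$, all probabilities and $L^2$ norms $\|\cdot\|$ are conditional on $H_v$. Let $\mathcal G$ contain the histories of $v_1,\dots,v_8$. Given $\mathcal G$, the eight subtrees below these nodes are independent.

**Failed nodes.** Declare that no node of generation at least $h$ fails. For an earlier node $v$, call the index $i$ *corrupt* if $v_i$ fails or the path from $v$ to $v_i$ contains a shift. The node $v$ *fails* if at least two indices are corrupt.

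Failure requires a shift on one of 14 edges, or the failure of two of the $v_i$. For small $p_0$, induction therefore gives

$$\mathbb P(v\text{ fails})\le14p+28(15p)^2\le15p.$$

Each index is then corrupt with probability at most $18p$.

**Removing the linear noise.** Put $\xi_x=\alpha_x+\beta_x^\circ$. Sub-Gaussian parameters add under arbitrary dependence, by Hölder's inequality, so $\xi_x$ is conditionally $2\eta$-sub-Gaussian. Let $\xi_{v,i}$ be the sum of $\xi$ over the three edges from $v$ to $v_i$. Define

$$Z_v=\sum_{x\text{ strictly below }v}2^{|v|-|x|}\xi_x,\qquad N_i=\xi_{v,i}+Z_{v_i}-Z_v.$$

Then $\sum_iN_i=0$.

The squared coefficients in $Z_v$ sum to at most 1, and those in $\xi_{v,i}+Z_{v_i}$ sum to at most 4. Revealing the edges one at a time shows that these variables are respectively $2\eta$- and $4\eta$-sub-Gaussian. Thus $N_i$ is $6\eta$-sub-Gaussian.

Let $Q=(\max_i|N_i|-\rho/2)_+$. For $\rho>0$, the condition $\rho\ge20\eta\sqrt L$ gives $\mathbb P(Q>x)\le16p\,e^{-x^2/\rho^2}$ for $x\ge0$. Consequently,

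$$\mathbb EQ\le16p\rho,\qquad \|Q\|\le4\rho\sqrt p. \tag{3}$$

If $\rho=0$, then $\eta=0$ and $Q=0$.

Set $W_v=y_v^*-y_v-Z_v$. Then $W_v=A(z)$, where $z_i=y^*_{v_i}-y_v-Z_v$. By (1), every non-corrupt index satisfies

$$z_i\le W_{v_i}+N_i+3\mu/h. \tag{4}$$

**An upper envelope.** We construct variables $U_v$, each determined by $H_v$ and the subtree below $v$, such that

$$\mathbb EU_v=0,\qquad \|U_v\|^2\le V:=K_0p\rho^2,$$

and such that, whenever $v$ does not fail,

$$W_v\le U_v+(K_1p\rho+3\mu/h)(h-|v|)_+. \tag{5}$$

The absolute constants $K_0,K_1$ are chosen below. We take $p_0\le1/K_0$, so that $V\le\rho^2$.

For $|v|\ge h$, take $U_v=0$. For the inductive step, write $U_i=U_{v_i}$, let $\bar U$ be their mean, and set

$$S=\tfrac18\Big(2\sum_iU_i^2\Big)^{1/2}.$$

Given $\mathcal G$, the $U_i$ are independent and centered. Hence

$$\|\bar U\|\le\sqrt{V/8},\qquad \|S\|\le\sqrt V/2. \tag{6}$$

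Let $\delta=(K_1p\rho+3\mu/h)(h-|v|-3)_++3\mu/h$. By (4) and the inductive hypothesis, $z_i-\delta\le U_i+N_i$ for each non-corrupt $i$. A node that does not fail falls into one of two cases.

*No index is corrupt.* Use the monotonicity of $A$, the identity $\sum_iN_i=0$, and the bound $U_{(2)}-\bar U\le(U_{(2)}-U_{(1)})/8\le S$. These give

$$W_v-\delta\le\max\{\bar U,\ U_{(2)}+Q-\rho/2\}\le\bar U+(S-\rho/2)_++Q.$$

*Only $i$ is corrupt.* Since $z_{(7)}\le\max_{j\ne i}z_j$,

$$W_v-\delta\le\max_{j\ne i}U_j+Q+\tfrac32\rho\le\bar U+\tfrac18|U_i|+2\sum_{j\ne i}|U_j|+Q+\tfrac32\rho.$$

Here $|U_i|/8\le S\le(S-\rho/2)_++\rho/2$.

In both cases $W_v\le\delta+\bar U+\Delta$, where

$$\Delta=(S-\rho/2)_++Q+2\sum_i\mathbf 1\{i\text{ corrupt}\}\Big(\rho+\sum_{j\ne i}|U_j|\Big).$$

Given $\mathcal G$, the corruption of $i$ is independent of $(U_j)_{j\ne i}$. Each term of the sum over $i$ therefore has mean at most $18p(\rho+7\sqrt V)$ and norm at most $\sqrt{18p}\,(\rho+7\sqrt V)$. Combining this with (3), (6) and $V\le\rho^2$ yields

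$$\|\bar U+\Delta\|\le0.86\sqrt V+C_1\rho\sqrt p,$$

where $C_1$ is absolute and does not depend on $K_0$. The choice $K_0=(C_1/0.14)^2$ makes the right side equal to $\sqrt V$.

For $\rho>0$, the inequality $(S-\rho/2)_+\le S^2/(2\rho)$ gives

$$\mathbb E\Delta\le V/(8\rho)+Cp\rho\le K_1p\rho$$

for a suitable absolute $K_1$. For $\rho=0$ we have $\Delta=0$. Thus $U_v=\bar U+\Delta-\mathbb E\Delta$ has the required moments and satisfies (5).

**Conclusion.** We have $\mathbb P(U_v>\rho)\le K_0p$ and $\mathbb P(Z_v>\rho)\le p$. Outside these events and the failure event, (5) gives $y_v^*-y_v\le B_0$. Since $A$ is odd, the same argument bounds $y_v-y_v^*$. □

### A.3 From Projections to Times

The next lemma is deterministic. Let $M_o=0$ and $M_v=M_u+\alpha_v/a_u$, and let $M(w)$ be the maximum of $|M_v|$ on the lineage $w$.

**Lemma 3.** Suppose the input is $\gamma$-accurate, and let $B\ge\gamma$. Call an internal edge *good* if it is unshifted and

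$$|\alpha_v|,\ |\beta_v|,\ |\hat y_v-y_v|\le B.$$

Let $b(w)$ be the total length of the other internal edges on $w$. Then

$$\operatorname{err}(w)\le C\big(B+M(w)+b(w)\big).$$

*Proof.* Leaves have no error, so consider an internal edge. Because $\hat y_v$ lies in the range of the estimated leaf exposures below $v$,

$$\max\{0,\ \tau_v/\kappa-2\gamma\}\le\hat y_v-\hat s_v\le\kappa\tau_v+2\gamma. \tag{7}$$

Also $\hat s_v-\hat s_u\ge l_v/(2\kappa)\ge\gamma$. In particular, $0\le\varphi_v<1$.

Write $\zeta_v=\hat s_v-s_v$ and $D_v=e_v+M_v+\zeta_v/a_v$, so that $D_o=0$.

*Good edges.* Take $a=a_u$ in (2) and rearrange:

$$D_v=\varphi_vD_u+\varphi_v\zeta_v\Big(\frac1{a_v}-\frac1{a_u}\Big)+(1-\varphi_v)\Big(\frac{\hat y_v-y_v+\beta_v-\zeta_v}{a_u}+M_v+\frac{\zeta_v}{a_v}\Big).$$

By (7),

$$\varphi_v\gamma\le\varphi_v(\hat s_v-\hat s_u)=(1-\varphi_v)(\hat y_v-\hat s_v)\le(1-\varphi_v)(\kappa\tau_v+2\gamma).$$

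Since $|a_v-a_u|\tau_v=|\beta_v|$, the middle term has absolute value at most $C(1-\varphi_v)(|\beta_v|+\gamma)$. Thus

$$|D_v|\le\varphi_v|D_u|+(1-\varphi_v)\,C\big(B+M(w)\big).$$

*Other edges.* By (7), some $a\in[1/\kappa,\kappa]$ satisfies $|\hat y_v-\hat s_v-a\tau_v|\le2\gamma$. With this choice, (2) gives $e_v=\varphi_ve_u+O(l_v)$. Each of $\alpha_v,\zeta_u,\zeta_v$ is $O(l_v)$, so

$$|D_v|\le\varphi_v|D_u|+(1-\varphi_v)M(w)+Cl_v.$$

Induction along the lineage bounds $|D_v|$, and hence $|e_v|$, by $C(B+M(w)+b(w))$. □

### A.4 Proof of Theorem 1

The exceptional event in Lemma 1 contributes at most $1/h\le p\le1/L$ to either risk. Outside it, apply Lemma 3 with

$$B=B_0+7\rho+\mu+\gamma\le C(\mu+ph\rho+p).$$

**One lineage.** Along $w$, the process $M_v$ is a martingale with at most $h$ increments, each conditionally $\kappa\nu$-sub-Gaussian. Doob's inequality gives $\mathbb EM(w)\le2\kappa\nu\sqrt h$. There are three contributions to $b(w)$.

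1. Shifted edges have expected total length at most $2p$, by (M2).
2. Edges with $|y_v^*-y_v|>B_0$ have expected total length at most $Cp$. This follows from Lemma 2, since $H_v$ determines $l_v$.
3. The probability that some $|\alpha_v|$ or $|\beta^\circ_v|$ on $w$ exceeds $ph\rho$ is at most $4hp^{200(ph)^2}\le4p$, because $ph\ge1$. On that event we use $b(w)\le1$.

All other internal edges are good. The expected contribution of $b(w)$ is therefore at most $Cp$, which proves the bound on $\mathcal R_{\rm lin}$.

**All lineages.** Fix a lineage $x_0=o,x_1,x_2,\dots$ of the extended tree. For $1\le j\le h$, let $\chi_j$ indicate that at least one of the following occurs:

- the edge into $x_j$, or one of the 14 edges in the three generations below it, is shifted or has $\max\{|\alpha|,|\beta^\circ|\}>\rho$;
- one of the seven nodes three generations below $x_j$, other than $x_{j+3}$, has $|y^*-y|>B_0$.

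If $\chi_j=0$, then by (1) seven of the inputs to $A$ at $x_j$ are within $B_0+6\rho+\mu$ of $y_{x_j}$. Whatever the eighth input is, the output is within $B_0+7\rho+\mu$. So the edge into $x_j$, if internal, is good.

Let $\mathcal F_j$ contain the histories of all nodes not strictly below $x_j$. Then $\chi_j$ is $\mathcal F_{j+3}$-measurable. By (M2), (M3) and Lemma 2, $\mathbb P(\chi_j=1\mid\mathcal F_{j-1})\le Cp$. Summing over any one residue class of $j$ modulo 4, we obtain

$$\mathbb E\exp\Big(L\sum_j\chi_j\Big)\le(1+Cpe^L)^h=(1+C)^h.$$

By Markov's inequality, $\sum_{j\le h}\chi_j\le Ch/L$ except with probability $4\cdot8^{-h}$. The sub-Gaussian maximal inequality also gives $M(w)\le3\kappa\nu h$ except with probability $2\cdot8^{-h}$.

Take a union bound over at most $2^h$ words. Since edges have length at most $\kappa/h$, with probability at least $1-6\cdot4^{-h}$ every lineage has $b(w)\le C/L$ and $M(w)\le C\nu h$. Lemma 3 completes the proof. □

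## B Proof of the Lower Bound

We use the complete tree with $h$ edges on every lineage. Suppose two processes in the class can be coupled to have identical phylograms, with times $t$ and $t'$. The estimator then receives the same input under both. By the triangle inequality, one of its two risks is at least $\frac12\mathbb E\max_v|t_v-t_v'|$, where the maximum runs over a lineage or over the whole tree.

It suffices to construct such a pair for each of the four terms. Primes denote the second process.

**A change of time.** For $0\le z\le1/(4h)$, let

$$g_j=\frac{(1-z)^j}{h^{-1}\sum_{i=0}^{h-1}(1-z)^i}\in[3/4,4/3],\qquad 0\le j\le h.$$

Given a process with $l_v=1/h$ and $d_v=a_u/h$, define

$$l'_v=g_{|u|}/h,\qquad a'_v=a_v/g_{|v|}.$$

The new lengths sum to 1 on each lineage, and $d_v=a'_ul'_v$. So the phylogram is unchanged and $\alpha=\alpha'=0$. Since $g_j-g_{j+1}\ge3z/4$, every node of generation $i=\lfloor h/2\rfloor$ has

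$$t'_v-t_v=\frac1{h^2}\sum_{0\le j<i\le j'<h}(g_j-g_{j'})\ge\frac{3z\,i(h-i)}{8h}\ge\frac{zh}{12}. \tag{8}$$

**Drift.** Take $a\equiv1$, no shifts, and $z=\min\{\mu,1\}/(4h)$. Then $\beta'_v=za'_v\tau'_v$ is deterministic and lies in $[0,\mu/h]$. Equation (8) gives the term $\min\{\mu,1\}$.

**Shifts combined with fluctuations.** Put

$$x=\min\{\eta\sqrt L/2,\ 1/(4ph)\},\qquad z=px.$$

Let $X_v$ be independent Bernoulli($p$) variables. Set $a_o=1$ and

$$a_v=\begin{cases}a_u(1-xX_v),&a_u\ge1,\\ a_u\big(1+x(X_v-p)\big),&a_u<1.\end{cases}$$

Then $9/16\le(1-x)(1-z)^h\le a_v\le1+x\le5/4$. Both this process and its time change satisfy (M1). We assign their shifts as follows.

- If $a_u\ge1$, set $m_v=X_v$ and $m'_v=0$. Then $\beta_v=0$ and $\beta'_v=(a_u/g_{|v|})\,x\,(p-X_v)\,\tau'_v$.
- If $a_u<1$, set $m_v=0$ and $m'_v=X_v$. Then $\beta_v=a_ux(X_v-p)\tau_v$ and $\beta'_v=0$.

Thus a shift in one process is a centered fluctuation in the other. Condition (M2) holds because the lengths are deterministic.

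The Kearns–Saul inequality [17, 18] states that, for $0<p<1/2$ and all real $\lambda$,

$$\mathbb Ee^{\lambda(X_v-p)}\le\exp\Big(\frac{(1-2p)\lambda^2}{4\log((1-p)/p)}\Big).$$

For $p\le1/4$, it follows that $X_v-p$ is $L^{-1/2}$-sub-Gaussian. Its coefficients in $\beta_v$ and $\beta_v'$ are determined by $H_u$ and have absolute value at most $2x\le\eta\sqrt L$. So (M3) holds with zero drift in both processes. Equation (8) gives the term $\min\{ph\eta\sqrt L,1\}$.

For the last two constructions, put $r_j=1-j/h$ and $J=\lfloor h/4\rfloor$, and write $j=|v|$. In both, $a_o'=1$ and the second process maintains $a'_v\tau'_v=r_j$.

**Shifts alone.** The first process has $a\equiv1$ and $l_v=d_v=1/h$. In the second, the edges of generations $1,\dots,J$ are shifted independently with probability $p$, and

$$l'_v=\frac{1+m'_v}{ha'_u},\qquad a'_v=\begin{cases}a'_u,&m'_v=0,\\a'_ur_j/r_{j+1},&m'_v=1.\end{cases}$$

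The exposures remain $d_v=1/h$. Telescoping gives $1\le a'_v\le r_1/r_{J+1}\le2$. We have $\alpha'=\beta'=0$ and

$$\mathbb E[l'_vm'_v\mid H'_u]\le\frac{2p}{ha'_u}\le p\big(\mathbb E[l'_v\mid H'_u]+1/h\big),$$

so the process belongs to the class.

A node of generation $J$ with $N$ shifts above it has $a'_v\ge1+N/h$. Hence

$$t'_v-t_v=r_J(1-1/a'_v)\ge\frac{3N}{8h}.$$

On a fixed lineage, $\mathbb EN=pJ$, which gives the term $p$.

For the whole tree, proceed in blocks of $b=\lceil\log_2(1/p)\rceil+1$ generations. Our standing assumptions imply $b\le J$. Below the current node, the last generation of a block has at least $1/p$ edges. With probability at least $1-1/e$, one of them is shifted. Follow such an edge whenever one exists. This gives $\mathbb E\max N\ge\frac12\lfloor J/b\rfloor\ge ch/L$, and hence the term $1/L$.

**Non-heritable noise.** Neither process has shifts. The first has $a\equiv1$, $l_v=1/h$ and $d_v=1/h+\alpha_v$. Here the $\alpha_v$ are independent and uniform on $\{\pm\nu/2\}$ through generation $J$, and zero afterwards.

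In the second, set $l'_v=d_v/a'_u$. Set $a'_v=a'_ur_j/(r_j-\alpha_v)$ for $j\le J$, and $a'_v=a'_u$ afterwards. Then $\alpha'_v=0$ and $\beta'_v=\alpha_v$, which (M3) allows because $\nu\le\eta$.

Index the $\alpha$'s on a lineage by generation. For $j\le J$,

$$\frac{\tau'_v}{\tau_v}=\frac1{a'_v}=\prod_{i\le j}\Big(1-\frac{\alpha_i}{r_i}\Big)\in[5/6,6/5],$$

where we used $\nu\le1/h$. This verifies (M1).

At generation $J$, the logarithm of the product is a constant plus a sum of $J$ independent signs, each with coefficient at least $\nu/2$. By symmetry and Khintchine's inequality, its expected absolute value is at least $c\nu\sqrt J$. Thus $\mathbb E|t'_v-t_v|\ge c\nu\sqrt h$ on a fixed lineage.

For the whole tree, follow at each branching the child with the larger $\alpha$. The selected value has mean $\nu/4$ in each of the generations $2,\dots,J$. Since $-\log(1-\alpha_i/r_i)\ge\alpha_i/r_i$, the selected node of generation $J$ satisfies $\mathbb E\log(\tau_v/\tau'_v)\ge(J-1)\nu/4$. This gives the term $\nu h$.

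In all four constructions the edge lengths lie in $[1/(3h),2/h]$. Theorem 2 follows. □

## C Branching Processes with Hidden Types

Say that a cell *survives* if it is sampled or has a sampled descendant. The branching nodes of the induced tree are the divisions at which both daughters survive. Given the time and the mother's type, the two daughter processes are independent, each conditioned to survive.

Let $a_v$ be the cut rate of the cell at $v$, using the mother at a division. Mark an edge as shifted if any cell on it differs in type from its own mother. Then $\alpha=\beta=0$. Internal edges have length at least $1/h$, so (M1) holds.

To check (M2), reveal the successive cells on an edge. Conditioning on survival increases a probability or a nonnegative expectation by a factor of at most $1/\theta$. For each cell, given the earlier ones:

- a type change has probability at most $\pi/\theta$;
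- given its type, its expected lifetime is at most $\kappa/(\theta h)$;
- given its type and lifetime, it ends the edge with probability at least $\theta/2$.

For the last claim, a cell alive at time 1 always ends the edge. At a division, the daughters survive independently with a common probability $q\ge\theta$. Given that at least one survives, both do with probability $q/(2-q)\ge\theta/2$.

Summing over the position $i$ of a type change and the position $j$ of a lifetime gives

$$\mathbb P(m_v=1\mid H_u)\le\frac{2\pi}{\theta^2},$$

$$\mathbb E[l_vm_v\mid H_u]\le\frac{\pi\kappa}{\theta^2h}\sum_{i,j\ge1}(1-\theta/2)^{\max(i,j)-1}\le\frac{8\kappa\pi}{\theta^4h}.$$

Hence (M2) holds with $p=\max\{8\kappa\pi\theta^{-4},1/h\}$. If $p>1/4$, Corollary 1 is trivial. Otherwise it follows from Theorem 1 with $\mu=\eta=\nu=\rho=0$. □
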